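# A Shorter Proof of the Berthier–Doghmen–Teytaud Consistency Theorem for Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte-Carlo Tree Search (MCTS) can find an optimal move while abandoning part of the game tree forever. Berthier, Doghmen and Teytaud [3] proved consistency for finite trees with max, min and random nodes, under two conditions on the search. Simulations must concentrate on the empirically better children, and a node whose estimate falls short of its true value must keep trying all its children. This paper contains:

- A proof of their theorem, with the same hypotheses and conclusion, by one short induction which yields both the node values and the final decision.
- As a by-product, the behavior under the concentration condition alone: almost surely, MCTS solves the game formed by the nodes it visits infinitely often.

## 1 Introduction: best visited child vs optimal child

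MCTS [4, 6] simulates a game many times, using a score to select moves, and then plays the most simulated move. It is *consistent* if this move is almost surely optimal from some time on. The theorem of [3] gives sufficient conditions for consistency on a finite tree. It assumes no formula for the score, and it covers *frugal* algorithms, which leave part of the tree unexplored.

We know of no proof of this theorem other than the original one. Related convergence results concern upper confidence bounds [6, 1, 9], regret-minimizing selection [8], Bayesian backups [10], or a one-player frugal algorithm using dual bounds [5]. They do not cover arbitrary scores under the conditions of [3].

The proof in [3] has two parts. An induction shows that the empirical values converge, by an upper bound and a separate lower bound. A second argument, based on the gap between optimal and suboptimal moves, turns this convergence into a statement on simulation counts.

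We compare the children of a node with *the best child that is visited infinitely often*, without asking at first whether this child is optimal. This has two effects:

- The concentration condition applies at once and gives the limit of the empirical value, so the two one-sided bounds are not needed.
- The statement on counts is obtained on the way, so the second part of the proof disappears.

The induction and the weighted average it uses come from [3]. Restricting attention to what is visited infinitely often is a classical idea: Barto, Bradtke and Singh use it for real-time dynamic programming [2], and [5] argues by induction on a limiting partial tree. Our contribution is the choice of the reference child and the shorter argument which follows. The only external result used is the strong law of large numbers for i.i.d. variables.

Section 2 gives the model, the theorem and its proof. Section 3 compares the two proofs and discusses the hypotheses. Limits, $o(\cdot)$ and $O(\cdot)$ refer to $t\to\infty$ along a fixed run of the algorithm.

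## 2 Model and theory

The model is that of [3]. A game is a finite rooted tree whose root is a max node, and $D(x)$ is the set of children of $x$. The Bellman value $V(x)$ depends on the type of $x$:

- at a terminal node (a leaf), it is the reward of $x$, a number in $[0,1]$;
- at a max node, it is $\max_{y\in D(x)}V(y)$;
- at a min node, it is $\min_{y\in D(x)}V(y)$;
- at a random node, which carries a distribution $p_x$ on $D(x)$, it is $\sum_{y\in D(x)}p_x(y)V(y)$.

A child $y$ of a max or min node $x$ is *optimal* if $V(y)=V(x)$.

Algorithm 1 produces simulations $s_1,s_2,\dots$ Each one is a path from the root to a leaf and receives the reward of that leaf. Given constants $K_1(x)$ and $K_2(x)$, which represent prior knowledge, the statistics of $x$ are

$$n_t(x)=K_1(x)+\#\{i<t:\ x\in s_i\},\tag{1}$$

$$w_t(x)=K_2(x)+\sum_{i<t:\ x\in s_i}reward(s_i).\tag{2}$$

The empirical value is $\hat V_t(x)=w_t(x)/n_t(x)$, with any convention when $n_t(x)=0$.

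```
for t = 1, 2, 3, ... do
    x ← root
    while x is not terminal do
        if x is a max node, move to a child of highest score
        else if x is a min node, move to a child of lowest score
        else move to a child drawn from p_x, independently of the past
    s_t ← the path just followed; update the statistics along s_t
when stopped, output a child of the root with the largest count
```

**Algorithm 1:** MCTS with an arbitrary, possibly randomized, score.

A simulation through a non-terminal node $x$ continues through exactly one child, so

$$n_t(x)=\sum_{y\in D(x)}n_t(y)+O(1),\qquad w_t(x)=\sum_{y\in D(x)}w_t(y)+O(1).\tag{3}$$

In a given run, call $x$ *live* if $n_t(x)\to\infty$, and *dead* otherwise. The statistics of a dead node are eventually constant. The root is live, and every live non-terminal node has a live child.

**Theorem (Consistency of MCTS [3]).** *Run Algorithm 1 on a finite game. Suppose that, almost surely, the following hold for every max node $x$ and all $y,z\in D(x)$:*

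$$y,z\text{ live and }\liminf\hat V_t(y)>\limsup\hat V_t(z)\ \Longrightarrow\ n_t(z)=o(n_t(y)),\tag{4}$$

$$x\text{ live and }\liminf\hat V_t(x)<V(x)\ \Longrightarrow\ y\text{ live}.\tag{5}$$

*Suppose the same at min nodes, with the inequalities reversed and $\liminf$, $\limsup$ interchanged. Then, almost surely, there is a $t_0$ such that*

$$\forall t\ge t_0,\qquad \operatorname*{arg\,max}_{y\in D(root)}n_t(y)\ \subset\ \operatorname*{arg\,max}_{y\in D(root)}V(y).\tag{6}$$

**Remark 1:** We call Eq. 4 *concentration* and Eq. 5 *exploration*. At a min node, these names and numbers refer to the reversed versions.

**Remark 2:** The proof applies Eqs. 4 and 5 only to sequences already known to converge. It is therefore enough to assume them when the limits exist.

**Proof of the Theorem:**

The successive draws at a random node $x$ are i.i.d. with law $p_x$ (append independent draws if there are only finitely many). By the strong law of large numbers, almost surely,

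$$n_t(y)/n_t(x)\to p_x(y)\quad\text{for every live random node }x\text{ and every }y\in D(x).\tag{7}$$

Fix a run satisfying Eqs. 4, 5 and 7. We show, from the leaves upward, that $\hat V_t(x)\to V(x)$ for every live node $x$.

If $x$ is terminal, this holds because $w_t(x)-V(x)n_t(x)$ is constant. Otherwise, each child $y$ satisfies $w_t(y)=V(y)n_t(y)+o(n_t(x))$, by induction if $y$ is live and by boundedness if $y$ is dead. Eq. 3 then gives

$$\hat V_t(x)=\sum_{y\in D(x)}\frac{n_t(y)}{n_t(x)}\,V(y)+o(1),\tag{8}$$

with weights summing to $1+o(1)$. If $x$ is a random node, this tends to $V(x)$ by Eq. 7.

If $x$ is a max (resp. min) node, let $a$ have the largest (resp. smallest) value $V$ *among the live children* of $x$. Then

$$n_t(y)=o(n_t(a))\quad\text{for every }y\in D(x)\text{ with }V(y)\ne V(a).\tag{9}$$

For dead $y$, this holds because $n_t(y)$ is bounded. For live $y$, it follows from Eq. 4, since $\hat V_t(a)\to V(a)$ while $\hat V_t(y)$ tends to the strictly worse value $V(y)$.

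By Eqs. 8 and 9, $\hat V_t(x)\to V(a)$. If $a$ were not optimal, Eq. 5 would make every child of $x$ live, including one better than $a$. Hence $V(a)=V(x)$, which completes the induction.

At the root, Eq. 9 shows that each of the finitely many non-optimal children eventually has a smaller count than $a$. This is Eq. 6. □

## 3 Remarks and examples

**Comparison with the original proof.** In [3], the induction step first bounds $\limsup\hat V_t(x)$. It then supposes that $\liminf\hat V_t(x)<V(x)$, applies exploration to make all children live, and applies concentration to reach a contradiction. The estimate on counts is thus derived under a false supposition and cannot be kept. It has to be recovered at the root by a further argument.

Here concentration is applied first and exploration second. Eq. 9 therefore holds unconditionally, and at the root it gives the conclusion. Table 1 summarizes the difference.

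| Step | Proof in [3] | Proof above |
|---|---|---|
| Empirical value at a max or min node | Upper bound, then lower bound by contradiction | Limit $V(a)$ computed directly, then identified by Eq. 5 |
| Estimate on counts in the induction | Only under a supposition later refuted | At every live max or min node |
| Decision at the root | Second contradiction, with a value gap and a fraction of suboptimal simulations | Read from Eq. 9 |

**Table 1.** The steps of the two proofs.

**Concentration without exploration.** Eq. 5 served only to show that $V(a)=V(x)$, so the same proof describes what happens without it. The live nodes form a subtree which contains the root and whose leaves are terminal. By Eq. 7, almost surely every dead child of a live random node has probability zero. This subtree is then a game in its own right. Call it the *live game*, and let $U$ be its Bellman value.

**Proposition (MCTS solves the live game).** *Run Algorithm 1 on a finite game, and suppose that Eq. 4 holds almost surely at all max and min nodes. Then, almost surely, $\hat V_t(x)\to U(x)$ for every live $x$, and for all large $t$ every child of the root with the largest count is an optimal move of the live game.*

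**Proof:** Set $U=0$ on dead nodes, and repeat the proof of the Theorem with $U$ in place of $V$. The equality $U(a)=U(x)$ now holds by definition of $U$, so Eq. 5 is not needed. At the root, the dead children and the live children with $U(y)\neq U(root)$ all have counts $o(n_t(a))$. □

**Consistency of a frugal score.** Take $K_1=K_2=0$ and consider the following score, introduced for the program MoGo in [7] and recommended in [3]:

$$score_t(y)=\frac{w_t(y)+K}{n_t(y)+2K},\qquad K>0.\tag{10}$$

Eqs. 4 and 5 are asserted for this score in [3]. The Proposition gives a short verification for games with no random nodes and with rewards in $\{0,1\}$. We treat max nodes; for min nodes, exchange the roles of $0$ and $1$.

- *Concentration.* At a live node, $score_t-\hat V_t\to0$. Under the premise of Eq. 4, $y$ would eventually always outscore $z$, so $z$ would be dead. The premise is thus never satisfied, and Eq. 4 holds. This part is valid in any finite game.
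- *Exploration.* By the Proposition, $\hat V_t\to U\in\{0,1\}$ at every live node. The premise of Eq. 5 therefore forces $U(x)=0$, so the scores of all live children of $x$ tend to $0$. A dead child would eventually have a constant positive score, and from some time on no live child could be selected. This is impossible, so all children of $x$ are live.

**Neither condition can be dropped.** Let the root have two terminal children, with rewards $0.6$ and $1$.

- Use Eq. 10 and break the initial tie in favor of the worse child. Its score then stays above $1/2$, while the other score stays at $1/2$. Eq. 4 holds, but the optimal move is never simulated.
- Use a randomized score which selects the worse child with probability $2/3$, independently at each simulation. Almost surely both children are live, so Eq. 5 holds, but the worse child eventually has the larger count.

## 4 Conclusion

The consistency theorem of [3] follows from one short induction, once each node is compared with its best live child. The proof also separates the roles of the two hypotheses. Concentration makes MCTS solve the live game, and exploration ensures that the values of this game are the true ones.

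Like the original result, the argument concerns finite trees and is purely asymptotic. It gives no bound on $t_0$, since Eqs. 4 and 5 contain no rates.
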